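# HOW MUCH RANK IT TAKES TO REWARD DEAD EXPERTS: THE SWITCH LOSS OF AFFINE ROUTERS ON LOG-CONCAVE TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Switch auxiliary loss $L_{\rm sw}=N\sum_i f_iP_i$ equals 1 under balanced routing, but recent work shows that an unrestricted top-1 router can drive it down to $(4+o(1))/N$. We determine how much of this failure survives when the logits are affine of rank $r$ and the token distribution is log-concave. Every such router satisfies

$$L_{\rm sw}\ \ge\ \Big(1+\min\Big\{1,\frac{\log N}{r}\Big\}\Big)^{-r}.$$

A construction on a random polytope shows that this dependence on rank is correct. Up to constant factors, the infimum over these routers and distributions is $e^{-\Theta(r)}$ for $r\le\log N$ and $N^{-1}e^{\Theta(\log^2N/r)}$ for $r\ge\log N$. A loss of order $1/N$ is therefore possible exactly when $r=\Omega(\log^2N)$. On Gaussian tokens, a loss of $\mathrm{polylog}(N)/N$ is possible exactly when $r=\Omega(\log^3N/(\log\log N)^2)$. An assumption on the tokens is necessary: on arbitrary tokens, rank one forces a loss of at least $1/4$, but rank two already approaches the unrestricted infimum.

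## 1 INTRODUCTION

A mixture-of-experts layer saves computation by sending each token to few of its $N$ experts. To spread the work, training commonly penalizes the Switch loss (Fedus et al., 2022)

$$L_{\rm sw}=N\langle f,P\rangle,\tag{1}$$

where $f_i$ is the fraction of tokens assigned to expert $i$ and $P_i$ is its mean softmax probability. This penalty can favor imbalance (Tao et al., 2026; Anonymous, 2027). For $N\ge3$, the second of these papers proves

$$\inf L_{\rm sw}=\frac{N}{\lfloor (N+1)^2/4\rfloor}.\tag{2}$$

In its extremal construction, half the experts are unused, yet each of them nearly ties with the winner on every token.

Eq. (2) lets each token have an arbitrary gate. Its linear realization uses about $N/2$ orthogonal point masses, and the paper leaves the effect of shared parameters open. We study the static part of that question: how low can the loss go when one affine map supplies all the logits and the tokens are not separated into point clusters?

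Sharing the map creates an obstruction. If expert $i$ beats expert $j$ at one token, it does so on a whole half-space. Soft mass held by $j$ on that half-space forces at least as much soft mass onto $i$, and the loss charges for it.

We turn this observation into an exact decomposition of the loss. For log-concave tokens, which include Gaussians and uniform distributions on convex bodies, the decomposition gives

$$L_{\rm sw}\ \ge\ N\|P\|_2^2\,\Big(1+\frac{\log N}{r}\Big)^{-r}.$$

When $r\gg\log N$, the last factor is $N^{-1}\exp\big((\tfrac12+o(1))\log^2N/r\big)$. Thus rank of order $\log N$, which suffices to fit $N$ well-separated directions, does not suffice to reach the order of Eq. (2). We prove that rank of order $\log^2N$ does, for a suitable log-concave distribution.

**Contributions.**

1. **A decomposition for affine routers.** We write the loss as a weighted sum of problems in which one logit is identically zero. Each such problem can also be converted back into a router (Section 3).
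2. **The dependence on rank.** For log-concave tokens, we prove lower and upper bounds that locate the threshold for loss $O(1/N)$ at rank $\Theta(\log^2N)$ (Section 4, Appendix A).
3. **Other token distributions.** We find the threshold for loss $\mathrm{polylog}(N)/N$ on Gaussian tokens. On arbitrary tokens, we find the limiting infimum $1/4$ at rank one and recover Eq. (2) at rank two (Section 5, Appendices B–C).

## 2 SETUP

Let $N\ge2$ and $r\ge1$, and let tokens have law $\mu$ on a Euclidean space. An *affine router of rank at most $r$* has logits $z(x)=Wx+b\in\mathbb R^N$ with $\operatorname{rank}W\le r$. Its gate is $p(x)=\operatorname{softmax}z(x)$. Its assignment $a(x)$ is the smallest index maximizing $z_i(x)$. We use the population quantities

$$f_i=\mu\{a=i\},\qquad P_i=\int p_i\,\mathrm d\mu .$$

Note that $N\|P\|_2^2\ge1$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

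A law is *log-concave* if it has a log-concave density on the affine hull of its support. Affine images preserve this property (Borell, 1975). Such a density $\rho$ is bounded, has finite moments, and satisfies $\int\rho|\log\rho|<\infty$. In lower bounds we may replace the token by its image under $W$ and append independent Gaussian coordinates that the router ignores. We may therefore assume that a log-concave $\mu$ has a density on $\mathbb R^r$.

Write $L^{\rm lc}_{N,r}$ for the infimum of $L_{\rm sw}$ over all log-concave laws and all affine routers of rank at most $r$. Define $L^{\rm G}_{N,r}$ in the same way for Gaussian laws. Taking $z=0$ shows that both are at most 1.

## 3 THE SINGLE-ANCHOR PROBLEM

Call a list $\ell=(\ell_1,\dots,\ell_n)$ of affine functions *anchored* if one of them, the anchor, is identically zero. With $a(x)$ again the first maximizing index, define

$$J(\nu,\ell)=\mathbb E\exp\big(\ell_{a(X)}(Y)\big),\qquad X,Y\sim\nu\ \text{independent}.\tag{3}$$

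One token selects a function, and a second token evaluates it.

**Theorem 3.1** (Anchor decomposition). *For any token law and affine router, put $\mathrm d\mu_j=p_j\,\mathrm d\mu/P_j$. Then*

$$L_{\rm sw}=N\sum_{j=1}^NP_j^2\,J\big(\mu_j,(z_i-z_j)_{i\le N}\big).\tag{4}$$

*If $\mu$ is log-concave, so is each $\mu_j$. Conversely, an anchored list of $n\le N$ functions on $\mathbb R^d$ yields a router of rank at most $d$, with at least $N-n$ unused experts, whose loss under $\nu$ satisfies*

$$L_{\rm sw}\le\frac{N}{N-n+1}\,J(\nu,\ell).\tag{5}$$

*Proof.* For independent $X,Y\sim\mu$, we have $L_{\rm sw}/N=\mathbb E\,p_{a(X)}(Y)$. Insert $1=\sum_jp_j(X)$ and use $p_i=p_je^{z_i-z_j}$ to obtain

$$\frac{L_{\rm sw}}N=\sum_j\mathbb E\big[p_j(X)\,p_j(Y)\,e^{z_{a(X)}(Y)-z_j(Y)}\big].$$

This is Eq. (4). The function $\log p_j=z_j-\log\sum_ie^{z_i}$ is concave, which proves the second claim.

For the converse, append $N-n$ zero logits to $\ell$. They never win, and $p_i\le e^{\ell_i}/(N-n+1)$ for $i\le n$. This gives Eq. (5). □

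The converse does not depend on ties. Lowering the appended logits by $\varepsilon$ costs at most a factor $e^\varepsilon$ in Eq. (5).

## 4 SHARP DEPENDENCE ON RANK

By Theorem 3.1, both directions of the following result reduce to statements about $J$.

**Theorem 4.1** (Rank and the Switch loss). *On log-concave tokens, every affine router of rank at most $r$ satisfies*

$$L_{\rm sw}\ \ge\ N\|P\|_2^2\,\Big(1+\min\Big\{1,\frac{\log N}r\Big\}\Big)^{-r}.\tag{6}$$

*Moreover,*

$$2^{-r}\ \le\ L^{\rm lc}_{N,r}\ \le\ Ce^{-r/160}\qquad(r\le\log N),\tag{7}$$

$$\frac1N\exp\Big(\frac{\log^2N}{4r}\Big)\ \le\ L^{\rm lc}_{N,r}\ \le\ \frac CN\exp\Big(\frac{40\log^2N}{r}\Big)\qquad(r\ge\log N).\tag{8}$$

Since $L^{\rm lc}_{N,r}$ is nonincreasing in $r$, the theorem gives three thresholds as $N\to\infty$ with $r=r(N)$.

| Behavior of $L^{\rm lc}_{N,r}$ | Necessary and sufficient condition |
|---|---|
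| $o(1)$ | $r\to\infty$ |
| $N^{-1+o(1)}$ | $r/\log N\to\infty$ |
| $O(1/N)$ | $r=\Omega(\log^2N)$ |

### 4.1 The polytope construction

We want the largest logit to lie just above zero on almost every token, while each individual non-anchor logit is usually very negative. A uniform point of a high-dimensional polytope lies close to some facet but far from most facets. We therefore attach logits to facets.

For vectors $w_1,\dots,w_m$ that span $\mathbb R^d$ and are pairwise nonparallel, set

$$g(x)=\max_i|\langle w_i,x\rangle|,\qquad K=\{g\le1\}.$$

Let $\nu$ be uniform on $K$, let $Y\sim\nu$, and define

$$\pi_i=\nu\{x:|\langle w_i,x\rangle|=g(x)\},\qquad c_i(B)=\mathbb E\,e^{B(|\langle w_i,Y\rangle|-1)}.$$

The $\pi_i$ sum to one. Write $\pi(I)=\sum_{i\in I}\pi_i$.

**Lemma 4.2** (A polytope with cheap facets). *Let $m$ exceed an absolute constant, put $\lambda=\log m$, and suppose $20\lambda\le d\le\lambda^2$. Set $k=\lfloor\log_2(d/(8\lambda))\rfloor$ and $B_j=2^{-j}d$ for $0\le j\le k$. There are vectors as above and a set $\mathcal G\subseteq\{1,\dots,m\}$ with $\pi(\mathcal G)\ge1/2$ such that*

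$$c_i(B_j)\le\frac{120\cdot4^j}{m}\,e^{8\lambda^2/d}\qquad(i\in\mathcal G,\ 0\le j\le k).\tag{9}$$

Appendix A proves the lemma with Gaussian vectors. Fix the resulting polytope.

**Distance to a set of facets.** For nonempty $I$, define the slack $U_I(x)=d\big(1-\max_{i\in I}|\langle w_i,x\rangle|\big)$. We claim that

$$\nu\{U_I\ge u\}\le e^{-\pi(I)u}\qquad(u\ge0).\tag{10}$$

Let $H(s)=\nu\{\max_{i\in I}|\langle w_i,x\rangle|\le s\}$. By Brunn–Minkowski, $H$ is log-concave on $(0,1]$, and $H(1)=1$. The points at which an index in $I$ attains $g$ form a cone, so scaling gives $1-H(t)\ge\pi(I)(1-t^d)$. Hence, for $0<s<t<1$,

$$\frac{\log H(s)}{1-s}\le\frac{\log H(t)}{1-t}\le-\pi(I)\frac{1-t^d}{1-t}.$$

Letting $t\uparrow1$ proves Eq. (10) for $0<u<d$. The other values of $u$ are immediate.

**The logits.** A steep logit is cheap but is positive only very near its facet. We use a sequence of levels with decreasing slopes, each catching the tokens missed by the preceding one.

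For $0\le j\le k$, let $I_j$ consist of the $\min\{|\mathcal G|,\lceil m/(j+1)^2\rceil\}$ members of $\mathcal G$ with the largest $\pi_i$. Then $\pi(I_j)\ge1/(2(j+1)^2)$. Put $u_j=4(j+1)^3$. Add a final level with $I_{k+1}=\mathcal G$, $B_{k+1}=B_k$ and $u_{k+1}=2\lambda$. Set

$$\delta_j=\sum_{l=j}^{k+1}\frac{B_lu_l}{d},\qquad\delta_{k+2}=0.$$

Our list consists of the anchor and the functions

$$\ell_{j,i,\pm}(x)=\delta_j+B_j\big(\pm\langle w_i,x\rangle-1\big),\qquad 0\le j\le k+1,\quad i\in I_j.\tag{11}$$

Its length is at most $1+2m+2(1.65m+k+1)\le6m$ for large $m$. Since $\sum_{j\ge0}(j+1)^32^{-j}=52$ and $B_k<16\lambda$,

$$\delta_0\le208+32\lambda^2/d.$$

On $K$, the largest function at level $j$ equals $\delta_j-B_jU_{I_j}/d$, which is at most $\delta_j$. If $U_{I_j}<u_j$, it exceeds $\delta_{j+1}$, so it beats every later level and the anchor. By Eq. (10), level $j$ therefore wins with probability at most $e^{-2j}$, and the anchor wins with probability at most $e^{-\lambda}=1/m$. Eq. (9) now gives

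$$J(\nu,\ell)\le\frac1m+\frac{120\,e^{\delta_0+8\lambda^2/d}}m\sum_{j\ge0}(4e^{-2})^j\le\frac Cm\,e^{40\lambda^2/d}.\tag{12}$$

Whenever $N\ge12m$, Eq. (5) turns this list into a router with loss at most $2J$ and at least half its experts unused.

**Choice of parameters.** For Eq. (8), take $m=\lfloor N/12\rfloor$. If $N$ is bounded or $r<20\lambda$, the upper bound follows from $L^{\rm lc}_{N,r}\le1$. Otherwise apply Eq. (12) with $d=\min\{r,\lfloor\lambda^2\rfloor\}$, for which $\lambda^2/d\le2+\log^2N/r$.

For Eq. (7), we may assume that $r$ is large. Take $d=r$ and $m=\lfloor e^{r/80}\rfloor$. Then $20\lambda\le d\le\lambda^2$ and $12m\le e^r\le N$. Also $40\lambda^2/d\le\lambda/2$, so the loss is at most $Cm^{-1/2}$. This proves both upper bounds.

### 4.2 Optimality via a contraction inequality

A small value of $J$ forces the winning logit to be low at its own token and very negative at an independent token. Moving the first token toward the second then lowers the maximum logit quickly. The anchor prevents that maximum from becoming negative. The next lemma makes this conflict quantitative.

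Let $X,Y$ be independent with law $\nu$ and log-concave density $\rho$ on $\mathbb R^r$. For $s\ge0$, put

$$Z_s=\frac{X+sY}{1+s},\qquad\Psi(s)=r\log(1+s)-\mathbb E\log\frac{\rho(Z_s)}{\rho(X)}.\tag{13}$$

**Lemma 4.3** (Contraction inequality). *Suppose an anchored list of $N$ functions has $J(\nu,\ell)=e^{-A}<\infty$. Then, for every $S\ge0$,*

$$\log N-A\ \ge\ \int_0^S\big(A-\Psi(s)\big)\,\mathrm ds.\tag{14}$$

*Proof.* Let $h=\max_i\ell_i\ge0$ and $E_i=\{a=i\}$. We bound $\mathbb Eh(X)$ from both sides.

Keep only the pairs in Eq. (3) that lie in the same cell. Two applications of Cauchy–Schwarz, followed by Jensen's inequality, give

$$J\ge\sum_i\nu(E_i)\int_{E_i}e^h\,\mathrm d\nu\ge\sum_i\Big(\int_{E_i}e^{h/2}\,\mathrm d\nu\Big)^2\ge\frac{(\mathbb Ee^{h(X)/2})^2}N\ge\frac{e^{\mathbb Eh(X)}}N.$$

Thus $\mathbb Eh(X)\le\log N-A$.

Next, substitute $z=(x+sy)/(1+s)$ in $J=\iint\rho(z)\rho(y)e^{\ell_{a(z)}(y)}\,\mathrm dz\,\mathrm dy$ and restrict to $\rho(x)>0$. This gives

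$$J\ge(1+s)^{-r}\,\mathbb E\Big[\frac{\rho(Z_s)}{\rho(X)}\,e^{\ell_{a(Z_s)}(Y)}\Big].$$

By Jensen's inequality,

$$\mathbb E\,\ell_{a(Z_s)}(Y)\le\Psi(s)-A.\tag{15}$$

Finally, for fixed $X$ and $Y$, the function

$$s\longmapsto(1+s)h(Z_s)=\max_i\big(\ell_i(X)+s\,\ell_i(Y)\big)$$

is nonnegative, continuous and piecewise linear. Its derivative is $\ell_{a(Z_s)}(Y)$ except at finitely many $s$. Therefore

$$0\le h(X)+\int_0^S\ell_{a(Z_s)}(Y)\,\mathrm ds.$$

The integrand is bounded in absolute value by the integrable variable $\max_i|\ell_i(Y)|$. Taking expectations and using Eq. (15) yields $\mathbb Eh(X)\ge\int_0^S(A-\Psi)$. □

Concavity of $\log\rho$ gives $\mathbb E\log\rho(Z_s)\ge\mathbb E\log\rho(X)$, so $\Psi(s)\le r\log(1+s)$. If $A>0$, choose $S=e^{A/r}-1$. Then

$$\log N-A\ge AS-r\big[(1+S)\log(1+S)-S\big]=rS-A.$$

Hence $S\le(\log N)/r$, which is equivalent to

$$J(\nu,\ell)\ge\Big(1+\frac{\log N}r\Big)^{-r}.\tag{16}$$

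This also holds trivially when $J\ge1$.

For $r<\log N$ we need a bound independent of $N$. An exponential bound follows from the half-space depth estimate of Brazitikos et al. (2022); see Section 6. A reflection argument supplies an explicit base. Write $y=x+v$ in Eq. (3), average over $\pm v$, and apply the arithmetic–geometric mean inequality:

$$J\ge\iint\rho(x)\sqrt{\rho(x+v)\rho(x-v)}\;e^{h(x)}\,\mathrm dv\,\mathrm dx\ge\iint\rho(x+v)\rho(x-v)\,\mathrm dv\,\mathrm dx=2^{-r}.\tag{17}$$

The second inequality uses $h\ge0$ and log-concavity.

Applying Eqs. (16) and (17) to each term of Eq. (4) proves Eq. (6), and with it the lower bound in Eq. (7). The lower bound in Eq. (8) follows from $\log(1+t)\le t-t^2/4$ on $[0,1]$. This completes the proof of Theorem 4.1.

### 4.3 What the loss certifies

On log-concave tokens, Eq. (6) gives $N\|P\|_2^2\le2^rL_{\rm sw}$. At low rank, the loss thus controls the concentration of *soft* mass without the approximation $f\approx P$. It still does not certify hard balance, since constant, nearly tied logits send all tokens to one expert at a loss near 1.

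The bound also extends beyond its stated setting. For a mixture $\sum_{c=1}^{Q}\alpha_c\mu^{(c)}$ of log-concave laws, dropping nonnegative cross terms gives $L_{\rm sw}\ge\sum_c\alpha_c^2L_{\rm sw}(\mu^{(c)})\ge L^{\rm lc}_{N,r}/Q$. For full-softmax top-$k$ routing with loads normalized to sum to one, each load is at least $f_i/k$. The top-$k$ loss is therefore at least $L_{\rm sw}/k$.

## 5 OTHER TOKEN DISTRIBUTIONS

The polytope construction uses a distribution with a hard boundary. For Gaussian tokens the function $\Psi$ in Lemma 4.3 is smaller, and a low loss requires more rank.

**Theorem 5.1** (Gaussian tokens). *For $r\ge\log N$,*

$$\frac1{4N}\exp\Big(\frac1{80}\sqrt{\frac{\log^3N}r}\Big)\le L^{\rm G}_{N,r}\le\frac{C\log^{3/2}N}N\exp\Big(C\sqrt{\frac{\log^3N}r}\Big).\tag{18}$$

*Consequently, $L^{\rm G}_{N,r}\le(\log N)^{O(1)}/N$ if and only if $r=\Omega(\log^3N/(\log\log N)^2)$.*

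Appendix B proves Eq. (18). In the consequence, ranks below $\log N$ are excluded by Eq. (7).

Without an assumption on the tokens, the whole transition takes place between ranks one and two.

**Proposition 5.2** (Arbitrary tokens). *Every affine router of rank at most one satisfies $L_{\rm sw}\ge N\|P\|_2^2/4$. The infimum over these routers and all token laws is $1/4+O(N^{-1/2})$. For rank at most two and $N\ge3$, the infimum equals the value in Eq. (2).*

The proof is in Appendix C.

## 6 RELATED WORK

Fedus et al. (2022) introduced the Switch loss. Tao et al. (2026) describe its exploitation as *Token Gerrymandering*. They compute the two-expert infimum $7/8$ and give a construction with limiting loss $N/(k(N-k+1))$ on $k$ active experts. Anonymous (2027), our starting point, proves Eq. (2) and classifies the extremal loads. Eq. (5) borrows the device of absorbing soft mass with many unused experts from these constructions. Their results treat the scores as free variables. On log-concave tokens, Eq. (6) exceeds Eq. (2) by an unbounded factor whenever $r=o(\log^2N)$, and Eq. (8) shows that this range of ranks cannot be enlarged.

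Low-dimensional routing is used by Chi et al. (2022) and by Yang et al. (2026), whose default rank is two. Their main scoring rules are nonlinear in the projected token, whereas our bounds concern affine scores. Wong et al. (2026) prove logarithmic rank bounds for realizing prescribed expert selections with a margin. The threshold here concerns the value of the auxiliary loss.

The quantity $J$ is at least the expected Tukey half-space depth of $\nu$, because the winning function is nonnegative on a half-space containing its token. Brazitikos et al. (2022) prove that this expectation is at least $e^{-cr}$ for log-concave densities on $\mathbb R^r$, with $c$ absolute. Together with Theorem 3.1, their result gives the exponential order in Eq. (7). It does not involve $N$ and does not give Eq. (8). The reflection in Eq. (17) follows the classical averaging argument for symmetric subsets of convex bodies (Stein, 1956). Random polytopes as extremal examples go back to Gluskin (1981), and the upper bound in Theorem 5.1 is a random covering in the manner of Shannon (1959).

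## 7 CONCLUSION

For affine routers on log-concave tokens, rank limits how strongly the Switch loss can reward unused experts. Bounded rank keeps the loss bounded away from zero, and the unrestricted order $1/N$ first becomes possible at rank $\Theta(\log^2N)$.

These thresholds are asymptotic, and the constants in the construction are large. At $N=256$, Eq. (6) raises the floor from about $0.0155$ to $1/4$ at rank two, but with uniform $P$ it improves on Eq. (2) only for $r\le7$. We have not determined the best constants in the exponents, or whether the factor $\log^{3/2}N$ in Eq. (18) is necessary. The results describe attainable losses and make no claim about which routers training finds.

## A PROOF OF THE POLYTOPE LEMMA

Take independent $w_i\sim\mathcal N(0,I_d)$. Almost surely they span $\mathbb R^d$ and are pairwise nonparallel. Let $V$ be the volume of $K$ divided by that of the unit ball, and put $v=\mathbb EV$. We show that, for $8\lambda\le B\le d$,

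$$R(B):=\mathbb E\Big[V^2\sum_i\pi_ic_i(B)\Big]\le\frac{30\,d}{mB}\,e^{8\lambda^2/d}\,v^2.\tag{19}$$

**Polar coordinates.** Let $\theta,\theta'$ be independent uniform unit vectors, independent of the $w_i$. Define

$$q=\langle\theta,\theta'\rangle,\quad\xi_i=\langle w_i,\theta\rangle,\quad\eta_i=\langle w_i,\theta'\rangle,\quad M=\max_i|\xi_i|,\quad M'=\max_i|\eta_i|,$$

and let $i_*$ attain $M$. The point $\theta'/t$ lies in $K$ exactly when $t\ge M'$. Polar integration gives $v=\mathbb EM^{-d}$ and

$$R(B)=\mathbb E\Big[M^{-d}\int_{M'}^\infty e^{B(|\eta_{i_*}|/t-1)}\,d\,t^{-d-1}\,\mathrm dt\Big].\tag{20}$$

Given $q$, the pairs $(\xi_i,\eta_i)$ are independent standard bivariate normals with correlation $q$. Since $\mathbb Eq^{2l}\le(2l-1)!!/d^l$ and $q$ is symmetric, we have $\mathbb Ee^{uq}\le e^{u^2/(2d)}$.

Write $\varphi$ for the standard normal density and $F(s)=\Pr(|\xi_1|\le s)$. The density of $M$ is $2m\varphi F^{m-1}$. A union bound gives $\Pr(M>\sqrt{2\lambda})\le1/2$ for large $m$, so

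$$v^2\ge\tfrac14(2\lambda)^{-d}.\tag{21}$$

Put $\tau_0=\sqrt{1.9\lambda}$ and $\tau_1=2\sqrt\lambda$.

**Three exceptional regions.** On each of these regions, we bound the exponential in Eq. (20) by 1.

1. Suppose $\min\{M,M'\}<\tau_0$. The contribution is at most $2\,\mathbb E[M^{-2d};M<\tau_0]$. The variable $M_1=\max_{i\le4d}|\xi_i|$ satisfies $\Pr(M_1\le s)\le s^{4d}$, so $\mathbb EM_1^{-2d}\le2$. By independence of the remaining coordinates, the contribution is at most $4F(\tau_0)^{m-4d}$. Since $1-F(\tau_0)=m^{-0.95-o(1)}$, this is at most $4\exp(-m^{0.04})$. By Eq. (21) and $d\le\lambda^2$, it is at most $v^2/m$ for large $m$.

2. Suppose $M,M'\ge\tau_0$ and $|q|>1/2$. The contribution is at most $2e^{-d/8}\tau_0^{-2d}\le8v^2e^{-0.07d}\le8v^2/m$, using $d\ge20\lambda$.

3. Suppose $M,M'\ge\tau_0$ and $\max\{M,t\}>\tau_1$. The contribution is at most $2(\tau_0\tau_1)^{-d}\le8v^2\,1.9^{-d/2}\le8v^2/m$.

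**The main region.** Fix $|q|\le1/2$. Conditioning on $i_*$ and on $M=s$ bounds the remaining contribution by

$$\iint_{[\tau_0,\tau_1]^2}2m\varphi(s)\,s^{-d}\;d\,t^{-d-1}\,F_q(s,t)^{m-1}\,D(s,t)\,\mathrm ds\,\mathrm dt,\tag{22}$$

where

$$F_q(s,t)=\Pr(|\xi_1|\le s,\,|\eta_1|\le t),\qquad D(s,t)=\mathbb E\big[e^{B(|\eta_1|/t-1)}\mathbf 1\{|\eta_1|\le t\}\mid\xi_1=s\big].$$

Both $\xi_1+\eta_1$ and $\xi_1-\eta_1$ have variance at most 3. Hence

$$\Pr(|\xi_1|>\tau_0,\,|\eta_1|>\tau_0)\le4e^{-2\tau_0^2/3}=4m^{-19/15}.$$

Inclusion–exclusion gives $F_q(s,t)\le F(s)F(t)+4m^{-19/15}$. Since $F(s),F(t)\ge1/2$, for large $m$ we obtain

$$F_q(s,t)^{m-1}\le2F(s)^{m-1}F(t)^{m-1}.$$

Given $\xi_1=s$, the variable $\eta_1$ is normal with mean $qs$ and variance in $[3/4,1]$. The conditional density of $|\eta_1|$ at $u\in[0,t]$ is therefore at most

$$3\varphi(u)e^{|q|su}\le3\varphi(t)\,e^{t(t-u)}\,e^{4\lambda|q|}.$$

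Because $t^2\le4\lambda\le B/2$,

$$D(s,t)\le3\varphi(t)e^{4\lambda|q|}\int_0^te^{-(B/t-t)(t-u)}\,\mathrm du\le\frac{6t}B\,\varphi(t)\,e^{4\lambda|q|}.$$

After these substitutions, Eq. (22) factors into two integrals of $s^{-d}$ against the density of $M$. It is at most $6d\,v^2e^{4\lambda|q|}/(mB)$. Now use $\mathbb Ee^{4\lambda|q|}\le2e^{8\lambda^2/d}$ and add the exceptional contributions, which total at most $17v^2/m$. Since $d/B\ge1$, this proves Eq. (19).

**Choosing the polytope.** We have $v^2\le\mathbb EV^2\le\mathbb EM^{-2d}\le2$. Put $\sigma_i=\sum_{j=0}^k4^{-j}c_i(B_j)$. Summing Eq. (19) with weights $4^{-j}$ gives

$$\mathbb E\Big[V^2\sum_i\pi_i\sigma_i\Big]\le\frac{60}m\,e^{8\lambda^2/d}\,\mathbb EV^2.$$

With positive probability, therefore, $\sum_i\pi_i\sigma_i\le60e^{8\lambda^2/d}/m$. Fix such vectors and let $\mathcal G=\{i:\sigma_i\le120e^{8\lambda^2/d}/m\}$. Markov's inequality gives $\pi(\mathcal G)\ge1/2$, and $c_i(B_j)\le4^j\sigma_i$ gives Eq. (9). □

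## B GAUSSIAN TOKENS

After an affine change of variables, we may take $\mu$ to be the standard Gaussian law $\gamma$ on $\mathbb R^r$. Let $\zeta\sim\gamma$.

**Lower bound.** Put $\beta=\log(2N)$. Indices with $P_j<1/(2N)$ contribute at most $1/(2N)$ to $\|P\|_2^2$. The other indices therefore have total weight $N\sum P_j^2\ge1/2$ in Eq. (4). Fix one of them, let $\nu=\mu_j$, and let $\rho$ be its density.

Since $\mathrm d\nu/\mathrm d\gamma\le2N$, we have $\mathrm{KL}(\nu\|\gamma)\le\beta$. Talagrand's (1996) inequality provides a coupling of $X\sim\nu$ and $\zeta$ with $\mathbb E|X-\zeta|^2\le2\,\mathrm{KL}(\nu\|\gamma)$. For $T=\mathbb E|X-\mathbb EX|^2$, the triangle inequality gives $\sqrt T\ge\sqrt r-\sqrt{2\beta}$. Hence $T\ge r-\sqrt{8r\beta}$.

The function $\log\rho(x)+|x|^2/2$ is concave. It follows that

$$\mathbb E\log\frac{\rho(Z_s)}{\rho(X)}\ge\frac{s\,\mathbb E|X-Y|^2}{2(1+s)^2}=\frac{sT}{(1+s)^2}.$$

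Using $\log(1+s)\le s$ and $1-2s\le(1+s)^{-2}\le1$, we get

$$\Psi(s)\le2rs^2+s\sqrt{8r\beta}.$$

In particular, $\Psi\le0.4\beta$ on $[0,S]$ for $S=\frac18\sqrt{\beta/r}$.

Write $e^{-A}$ for the value of $J$ at this anchor. If $A\ge\beta/2$, Lemma 4.3 gives $\log N-A\ge\beta^{3/2}/(80\sqrt r)$. If $A<\beta/2$, then $\log N-A>\beta/2-\log2$, and $\beta/2\ge\beta^{3/2}/(80\sqrt r)$ because $r\ge\log N\ge\beta/2$. In both cases

$$J\ge\frac1{2N}\exp\Big(\frac{\beta^{3/2}}{80\sqrt r}\Big).$$

Eq. (4) now gives the lower bound in Eq. (18).

**Upper bound.** Let $m=\lfloor N/2\rfloor$ and $\lambda=\log m$. We may assume that $N$ is large and $r\ge16\lambda$, since otherwise $L^{\rm G}_{N,r}\le1$ suffices. Put $R_\pm=\sqrt r\pm2\sqrt\lambda$. The chi-square Chernoff bounds show that each of $\Pr(|\zeta|>R_+)$ and $\Pr(|\zeta|<R_-)$ is at most $m^{-2}$.

Choose $t$ with $\Pr(\zeta_1>t)=2\lambda/m$, and put $\tau=tR_-/R_+$. For independent uniform unit vectors $w_1,\dots,w_m$, use the anchor and the functions

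$$\ell_i(x)=\tau\big(\langle w_i,x\rangle-\tau\big).$$

Each satisfies $\int e^{\ell_i}\,\mathrm d\gamma=e^{-\tau^2/2}$. For fixed $x$ with $|x|\ge R_-$,

$$\Pr_w\big(\ell_i(x)>0\big)\ge\Pr(\zeta_1>t,\ |\zeta|\le R_+)\ge\lambda/m.$$

Averaged over the vectors, the probability that the anchor wins is thus at most $m^{-2}+e^{-\lambda}\le2/m$. For some choice of vectors, $J\le2/m+e^{-\tau^2/2}$.

We have $1\le t\le\sqrt{2\lambda}$ and $\Pr(\zeta_1>t)\ge\varphi(t)/(2t)$, so $e^{-t^2/2}\le C\lambda^{3/2}/m$. Also

$$\frac{t^2-\tau^2}2\le t^2\Big(1-\frac{R_-}{R_+}\Big)\le8\sqrt{\lambda^3/r}.$$

Eq. (5) with $n=m+1$ completes the proof. □

## C ARBITRARY TOKENS

**Rank one.** We may take the tokens to be real. The winning function at $x$ is nonnegative at $x$, and hence on at least one of the closed half-lines ending there. Represent $X\sim\nu$ as the quantile transform of a uniform variable $U$ on $[0,1]$. Then $\nu(-\infty,X]\ge U$ and $\nu[X,\infty)\ge1-U$. Thus $J\ge\mathbb E\min\{U,1-U\}=1/4$, and Eq. (4) gives the lower bound.

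For the upper bound, let $\nu$ be uniform on the $2k$ points $\pm x_i$, where $x_i=1-\varepsilon^{2i}$ for $1\le i\le k$. Use the anchor and

$$\ell_{i,\pm}(x)=2i\varepsilon+\varepsilon^{1-2i}(\pm x-x_i).$$

At $x_j$, the function $\ell_{j,+}$ equals $2j\varepsilon$, and for $i<j$ we have $0\le\ell_{i,+}\le(2i+1)\varepsilon$. All other non-anchor functions tend to $-\infty$ there as $\varepsilon\downarrow0$. The negative tokens are symmetric.

For small $\varepsilon$, the winner at $\pm x_j$ is therefore $\ell_{j,\pm}$, and $\int e^{\ell_{j,\pm}}\,\mathrm d\nu\to(k-j+1)/(2k)$. Hence $J\to(k+1)/(4k)$. For large $N$, Eq. (5) with $k=\lfloor\sqrt N\rfloor$ gives $1/4+O(N^{-1/2})$.

**Rank two.** Put $k=\lceil N/2\rceil$, and let the tokens be uniform on distinct unit vectors $v_1,\dots,v_k\in\mathbb R^2$. Use the logits $z_i(x)=\delta+B(\langle v_i,x\rangle-1)$ for $i\le k$, and $z_i=0$ otherwise. For $\delta,B>0$, token $v_i$ has the unique winner $i$.

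As $B\to\infty$ and $\delta\downarrow0$, its gate becomes uniform on $i$ and the $N-k$ unused experts. These are the extremal gates of Anonymous (2027), and the loss tends to $N/(k(N-k+1))$. This equals the value in Eq. (2), which is a lower bound for every router. □
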